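# Fixed-Size k-MIP Transformers with Random Node Features Are Universal in the Large-Graph Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Maximum Inner Product (k-MIP) attention lets each node read only $k$ others, and is usually viewed as a cheap substitute for full attention. Its known approximation guarantees need a larger network, or a larger $k$, to reach a smaller error. We study one network, with $k\ge2$ and all weights fixed, as the number $N$ of nodes grows. We assume exact real arithmetic and a constant number of independent random features per node. In this regime, k-MIP attention is strictly more expressive than full attention.

First, for each input dimension there is a k-MIP transformer that converges to any prescribed continuous function of a token and the token distribution, after setting a single real bias. Second, $L$ k-MIP blocks approximate a full-attention block with error $(\log N)^{-L+O(1)}$. When ties are broken by index, this exponent is optimal up to the additive constant. Third, a fixed GraphGPS network with mean aggregation and k-MIP attention converges to any estimable parameter of dense graphs. With full attention and the same random features, no such network converges even to the triangle density. We also show that the convergence law for softmax graph transformers fails for k-MIP attention.

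## 1 Introduction

Full attention is too expensive for large graphs. De Schouwer, Sáez de Ocáriz Borde and Dong (2026) replace it by k-MIP attention, in which a query keeps only its $k$ highest-scoring keys. They run the resulting GraphGPS model (Rampášek et al., 2022) on graphs with more than half a million nodes. They also prove that k-MIP transformers approximate full-attention transformers, and that the ability of GraphGPS to distinguish graphs is limited by its encodings.

These results leave open what happens at scale. In the approximation theorem, the network is chosen after the number of nodes and the accuracy. In applications, the depth, the width and $k$ stay small while the graph becomes very large. Does reading $k$ keys then impose an error that no amount of input can remove? And, for fixed encodings, does the attention mechanism change what can be computed?

With random node features and exact arithmetic, we show that there is no such error floor, and that the mechanism matters a great deal. Top-$k$ selection responds to arbitrarily small differences between scores. A fixed network can use this to organize its nodes into a workspace that grows with $N$. Our contributions, for every fixed $k\ge2$, are as follows.

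- **Universality at fixed size.** One k-MIP transformer with one free bias converges to any continuous in-context map, at all tokens and uniformly over inputs. The targets include every full-attention transformer. Full attention does not have this property (Theorem 1).
- **The rate.** In approximating a full-attention block, each further k-MIP block gains a factor of $\log N$ in accuracy. A lower bound for index-based tie-breaking matches this up to an absolute constant number of blocks (Theorem 2).
- **A separation on graphs.** With mean aggregation, a fixed GPS+k-MIP network converges to any estimable dense-graph parameter. Its full-attention counterpart cannot tell two large cliques from a complete bipartite graph (Theorem 3).
- **No convergence law.** A fixed k-MIP transformer can oscillate forever on random point clouds. For i.i.d. tokens from a finite set, we determine exactly which limits are possible (Corollary 4).

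## 2 Related work

### 2.1 k-Maximum inner product attention

The approximation theorem of De Schouwer et al. (2026), like that of Yun et al. (2020), fixes $N$ and lets the depth grow. It uses no random features and measures error in $L^p$. We fix the network and let $N$ grow.

Haris (2024) and Zharkov et al. (2026) approximate softmax attention by combining inner product search with sampling. There, higher accuracy requires more sampled keys. Here the number of keys never changes. Ding (2026) proves average-case lower bounds for top-$k$ transformers, and our lower bound uses the switching lemma from that work.

### 2.2 Graph transformers

Furuya, de Hoop and Peyré (2025) show that softmax transformers approximate continuous in-context maps for all $N$ at once, with a network that depends on the accuracy. Random features give universality on graphs of bounded size (Abboud et al., 2021) and let GNNs imitate local algorithms (Sato et al., 2021). Rosenbluth et al. (2024) study one network across all sizes, and show that GraphGPS is not universal in that setting. Adam-Day et al. (2024) prove that a broad class of fixed networks, including softmax GraphGPS with mean-type aggregation, converges to a constant on standard random graph models.

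### 2.3 Techniques

Several of our tools come from earlier work.

- Merrill and Sabharwal (2025) let padding tokens represent assignments to logical variables.
- Kaufmann and Shelah (1985) and Compton, Henson and Shelah (1987) simulate second-order quantifiers on a small part of a random structure to prove non-convergence.
- Siegelmann and Sontag (1994) store advice in a real weight. Fixed-size approximators also exist for special activation functions (Yarotsky, 2021), but their weights change with the accuracy.
- Bias amplification by alternating gates goes back to Ajtai and Ben-Or (1984), O'Donnell and Wimmer (2007) and Amano (2009). Cohen, Ganor and Raz (2014) use random restrictions to limit such amplification.

What is new here is the construction of the required structure inside one fixed ReLU k-MIP network, without positions or knowledge of $N$. We also give an amplifier that calibrates itself and so needs no tuned fan-ins.

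## 3 Setting

A k-MIP head computes scores $s_{ij}$ as inner products of linear queries and keys. For each $i$, it keeps the $k$ largest scores and returns the softmax-weighted average of the corresponding values. A *block* consists of residual multi-head attention followed by a residual two-layer ReLU MLP. As in De Schouwer et al. (2026), we omit normalization. All our constructions work for every tie-breaking rule.

A *GPS layer* additionally adds to each node, in parallel with attention, a linear function of the mean state of its neighbours. The mean over no neighbours is zero.

**Definition 1 (Fixed network with random features).** Let $\Omega=[0,1]^d$ and $X=(x_1,\dots,x_N)\in\Omega^N$. Node $i$ starts in state $(x_i,u_i,0,\dots,0)$, where the $u_i$ are independent and uniform on $[0,1]^D$. Its output is read from designated coordinates of its final state. The network is *fixed* if its depth, width, number of heads and weights, and also $D$ and $k$, do not depend on $N$.

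**Definition 2 (In-context map).** Let $\mathcal P(\Omega)$ be the space of probability measures on $\Omega$, with the weak topology. An *in-context map* is a continuous function $F:\mathcal P(\Omega)\times\Omega\to[0,1]$. Its value at token $i$ is $F(\mu_X,x_i)$, where $\mu_X$ is the empirical measure of $X$.

Softmax attention is a ratio of two integrals against $\mu_X$. So, after rescaling, each output coordinate of a full-attention transformer without encodings is an in-context map.

We write *w.h.p.* for "with probability tending to one over the random features, uniformly over the input".

## 4 Expressive power

### 4.1 Universal approximation at fixed size

**Theorem 1 (Fixed-size universality).** For all $d\ge1$ and $k\ge2$, there is a fixed k-MIP transformer $T_\theta$ with random features, whose only free parameter is a bias $\theta\in[0,1]$, with the following property. For every in-context map $F$, there are $\theta$ and $\epsilon_N\to0$ such that w.h.p.
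$$\max_{i\le N}\,\bigl|T_\theta(X)_i-F(\mu_X,x_i)\bigr|\le\epsilon_N .$$
For $d=1$ and $F(\mu,x)=\sqrt x$, no fixed full-attention transformer with random features has this convergence property.

The proof is in Appendix D. The same $\theta$ serves every accuracy, and the input need not be random. Vector-valued maps are handled by parallel copies.

Some encoding is necessary. Suppose there is none, and ties are broken by a fixed order on states. On an input consisting of two tokens, each repeated at least $k$ times, the outputs do not depend on the two multiplicities.

### 4.2 The rate of approximation of full attention

For full attention as the target, a more direct construction gives a sharp rate.

**Theorem 2 (One logarithm per block).** There is an absolute constant $L_0$ such that the following hold for every fixed $k\ge2$.

(a) Let $T_{\rm full}$ be a full-attention transformer on $\Omega^N$ with $B$ blocks and no encodings, and let $L\ge L_0$. Some fixed k-MIP transformer $T$ with random features and $BL$ blocks satisfies, w.h.p.,
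$$\max_i\|T(X)_i-T_{\rm full}(X)_i\|=O\bigl((\log N)^{-(L-L_0)}\bigr).$$

(b) Consider the full-attention block $x_i\mapsto x_i+\frac1N\sum_jx_j$. Let $T$ be a k-MIP transformer with fixed numbers $L$ of blocks and $H$ of heads, which breaks ties by index. Its width and weights may depend on $N$, and it may use any encodings independent of $X$. Suppose that for every $X\in\{0,1\}^N$, its error at token 1 is at most $\epsilon_N$ with probability at least $2/3$. Then, for some $c>0$ and all large $N$,
$$\epsilon_N\ge c\,(\log N)^{-(L+1)}.$$

The proof is in Appendix C.

**Why selection can average.** Suppose a fraction $p$ of the nodes is marked. The largest gap between their random features is $(\ln N+O_{\mathbb P}(1))/(pN)$. This single extreme value determines $p$ up to relative error of order $1/\log N$. Each further alternation of maxima and minima improves the concentration by another logarithm.

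### 4.3 Expressive power of GraphGPS

A graph invariant $f$ with values in $[0,1]$ is *estimable* if for every $\epsilon>0$ the following holds for all large $m$. For every graph $G$ with at least $m$ nodes, a uniformly random $m$-set $S$ satisfies
$$\Pr\bigl[\,|f(G[S])-f(G)|>\epsilon\,\bigr]\le\epsilon .$$
These are the testable parameters of dense graph limit theory (Borgs et al., 2008). They include all subgraph densities and the maximum cut divided by $N^2$.

**Theorem 3.** For every $k\ge2$, there is a fixed GPS+k-MIP network with mean aggregation, random features and one free bias $\theta$ that has the following property. For every estimable $f$, there are $\theta$ and $\epsilon_N\to0$ such that, on any $N$-node graph $G$, w.h.p. every node outputs $f(G)\pm\epsilon_N$.

No fixed GPS network with mean aggregation, random features and full attention has this convergence property for the triangle density.

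The proof is in Appendix E.

**The origin of expressive power.** De Schouwer et al. (2026) attribute the graph-distinguishing power of GraphGPS to its encodings. That conclusion concerns networks chosen for the graphs at hand, and Theorem 3 does not contradict it. However, it does not extend to one network used at all sizes. The two models in Theorem 3 have the same kind of encodings and message passing, and differ only in their attention.

### 4.4 Limits on random inputs

**Corollary 4.** Fix $k\ge2$.

(a) There is a fixed k-MIP transformer whose output on $N$ i.i.d. uniform points of a fixed cube, with no further encodings, tends in probability to $0$ along one sequence of sizes and to $1$ along another.

(b) Let $\Sigma\subset\Omega$ be finite, and draw the tokens i.i.d. from $\mu\in\mathcal P(\Sigma)$. Let $f:\mathcal P(\Sigma)\to[0,1]$. Some fixed k-MIP transformer with random features has output at token 1 converging in probability to $f(\mu)$ for every $\mu$ if and only if $f$ is a pointwise limit of continuous functions.

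The proof is in Appendix D. Part (a) ignores edges, so it holds on every random graph model with such node features. The convergence law of Adam-Day et al. (2024) therefore does not extend to GPS+k-MIP.

## 5 Conclusion and limitations

Given random node features, a fixed k-MIP transformer recovers full attention in the large-graph limit, and also reaches targets that full attention cannot.

The results concern representation and say nothing about training. The constants are large, the weights must be exact, and the networks resolve score differences that are polynomially small in $N$. Convergence is slow, which Theorem 2(b) shows to be unavoidable. Theorems 1 and 3 store infinitely many bits in $\theta$, while Theorem 2 uses no such encoding. Theorem 3 is informative only for dense graphs. We leave open the case $k=1$, and whether a convergence law holds for generic weights.

## Appendix A: Elementary operations

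Constants may depend on anything fixed, but not on $N$ or the input. The letter $c$ denotes a positive constant that may change between occurrences. We write $a\simeq b$ if $a/b$ lies between two fixed powers of $\log N$. *Constant depth* means an absolute constant number of blocks.

Each intermediate result is written to a new coordinate, called a *register*. All registers are bounded, and one holds the constant 1. An MLP can form the conjunction of any fixed number of bits. It can also multiply $z\in[0,C]$ by a bit $g$, using $zg=\mathrm{ReLU}(z-C(1-g))$. We call this *gating*.

A *fresh* feature is a coordinate of $u$ that has not yet been used. Over all ways of breaking ties, a previously computed number ranges over a finite set that does not depend on a fresh feature. So it almost surely differs from that feature. Write $\sigma(z)=1/(1+e^{-z})$.

**Lemma 1.** Each of the following takes constant depth, and w.h.p. is correct at all tokens for all admissible operands.

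1. *Sign.* Compute $\mathbf 1[z>0]$ for $z\ne0$. For $z=0$, the result is some number in $[0,1]$.
2. *Sigmoid.* Compute $\sigma(z)$ exactly on $z\ge\ln k$, or on $z\le-\ln k$.
3. *Distance.* For $s\in[0,1]$, compute $\phi(s)\in[0,1]^3$ such that a fixed bilinear form $\kappa(s,t)$ in $\phi(s),\phi(t)$ lies between two positive constant multiples of $(s-t)^2$.
4. *Scale.* For a fixed integer $R\ge1$, give all tokens the same number $\tau\simeq N^{-1/R}$.
5. *Arithmetic.* Compute $\ln$, $\exp$ and products on fixed compact domains, with error $O(N^{-c})$.
6. *Division.* Given $b>0$ and $a/b\in[0,C]$, compute $a/b$ with error $O(N^{-c})$, however small $b$ is.

*Proof.* In each part, $u_j$ denotes a fresh scalar feature of token $j$.

(1) Let $f_j=\mathrm{ReLU}(3u_j-1)-\mathrm{ReLU}(3u_j-2)$. W.h.p. at least $k$ tokens have $f_j=0$ and at least $k$ have $f_j=1$. Use score $z_if_j$ and value $f_j$.

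(2) The head with score and value $u_j$ returns a number strictly between the largest and the $k$-th largest feature. Almost surely it equals none of the features, since equality is a nontrivial analytic condition. By (1), mark the tokens above this number with a bit $m_j$. Their number $\ell$ lies in $\{1,\dots,k-1\}$.

For $z>0$, the head with score $zm_j$ and value $m_j$ returns
$$\frac{\ell e^z}{\ell e^z+k-\ell}=\sigma(z+b),\qquad b=\ln\frac{\ell}{k-\ell}.$$
At $z=1$ there are $k-1$ possible results, so an MLP recovers $b$. Since $b<\ln k$, replacing $z$ by $z-b$ gives $\sigma(z)$ for $z\ge\ln k$. Finally, $\sigma(-z)=1-\sigma(z)$.

(3) Put $\xi_s=ke^s$, $Q_s=(1+\xi_s)(1+e\xi_s)$, and
$$\phi(s)=\bigl(1,\ \sigma(s+\ln k),\ \sigma(s+\ln k+1)\bigr).$$
These three functions span the same space as $1/Q_s$, $\xi_s/Q_s$ and $\xi_s^2/Q_s$. Hence $\kappa(s,t)=(\xi_s-\xi_t)^2/(Q_sQ_t)$ is bilinear in $\phi(s),\phi(t)$, and it has the stated size.

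(4) Let $Z_j$ be a sum of $R$ fresh features. Score $-Z_j$ and value $Z_j$ give a number $\tau$ between the smallest and the $k$-th smallest $Z_j$. Since $\Pr[Z_j\le t]=t^R/R!$ for $t\le1$, w.h.p. $1/\log N\le N\tau^R\le\log N$. The law of $\tau$ has no atoms, because shifting all $Z_j$ shifts $\tau$ by the same amount.

(5) Suppose a bi-Lipschitz function $g:[0,1]\to[0,1]$ has been computed as $\tilde g$, with error $O(N^{-c})$ and $c\le1/2$. Approximations are always clipped to their intended range. To invert $g$, use score $-\kappa(z_i,\tilde g(u_j))$ and value $u_j$.

W.h.p. every subinterval of $[0,1]$ of length $N^{-1/2}$ contains $k$ features. For $z_i$ in the image of $g$, all selected tokens therefore have $\kappa=O(N^{-2c})$. So the output is $g^{-1}(z_i)+O(N^{-c})$. Affine rescaling extends this to any compact interval.

We thus obtain $\sigma^{-1}$ on compact subintervals of $(0,1/(k+1)]$. For $0<z\le1/(4k)$,
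$$\ln z=\sigma^{-1}\Bigl(\tfrac12\,\sigma\bigl(\sigma^{-1}(z)+\ln2\bigr)\Bigr),$$
and all arguments lie in the available ranges. Rescaling gives $\ln$ on any compact subinterval of $(0,\infty)$. Inversion gives $\exp$. Products follow after shifting the factors to be positive.

(6) Rescale so that $C=1$. Use value $u_j$ and score $2au_j-b\,\widetilde{u_j^2}$, with the square computed by (5). The score equals
$$b\bigl[(a/b)^2-(u_j-a/b)^2+O(N^{-c})\bigr].$$
Every selected $u_j$ is therefore within $O(N^{-c/2})$ of $a/b$. ∎

**Flagged heads.** Suppose the tokens hold bits $g_j$, at least $k$ of which are zero. Let $s_{ij}$ be bilinear in the registers of $i$ and $j$. By gating keys and values, a head can use score $g_js_{ij}$ and value $g_jv_j$. Call $j$ a *match* for $i$ if $g_j=1$ and $s_{ij}>0$. Provided $s_{ij}\neq0$ for flagged $j$:

- **(H1)** With no match, the output is $0$. With some match and $v\equiv1$, it is at least $1/k$.
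- **(H2)** With exactly one match $j$, the output is $v_je^{s_{ij}}/(e^{s_{ij}}+k-1)$.
- **(H3)** With at least $k$ matches, the output is a convex combination of their values.

Property (H3) does not need the proviso. Wherever we use (H1) or (H2), $s_{ij}$ is a scale minus a quantity independent of it, so the proviso holds almost surely.

## Appendix B: A logical structure inside the tokens

### B.1 Landmarks and cells

Fix an integer $r\ge d+1$. By Lemma 1(4), compute three scales
$$\gamma\simeq N^{-1/(30r)},\qquad \rho\simeq N^{-1/(3r)}\simeq\gamma^{10},\qquad \delta\simeq N^{-1/(2r)}\simeq\gamma^{15}.$$
We condition on their values.

A token is a *landmark* if $30r-2$ fresh features are all below $\gamma$. W.h.p. there are $M\simeq\gamma^{-2}$ landmarks. Each has a fresh *position* $\lambda$, and we name them $1,\dots,M$ in order of position. Union bounds give, w.h.p.:

- the positions are at distance at least $\gamma^5$ from each other and from $\{0,1\}$;
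- every subinterval of $[0,1]$ of length $\gamma^{3/2}$ contains a position.

For a tuple $y$ of landmarks, $\lambda_y$ denotes the vector of their positions.

Every token $i$ also has a fresh *address* $(p_i^1,\dots,p_i^r)$. For each coordinate $s$, use a head that flags the landmarks and has $s_{ij}=\delta-\kappa(p_i^s,\lambda_j)$. There is at most one match, since $\sqrt\delta\ll\gamma^5$. By (H1), the token learns whether a match exists. If so, by (H2) it can *fetch* any register of that landmark with error $O(\delta)$.

Token $i$ lies in the *cell* $a\in[M]^r$ if, for every $s$, landmark $a_s$ is the match for coordinate $s$ and its fetched position is within $\rho$ of $p_i^s$. Given the scales and landmarks, membership depends only on the token's own address. In coordinate $s$, it holds when $|p_i^s-\lambda_{a_s}|\le\rho-O(\delta)$, and fails when this distance exceeds $\rho+O(\delta)$.

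Each cell thus has probability $(1+O(\gamma))(2\rho)^r\simeq N^{-1/3}$. W.h.p. every cell contains at least $k$ tokens. Since $M\rho\to0$, w.h.p. most tokens are neither landmarks nor in any cell, which supplies the unflagged tokens we need. The depth of this construction does not depend on $r$.

### B.2 Stored relations

A relation $E\subseteq[M]^r$ is *stored* if some register equals $\mathbf 1[a\in E]$ at every token of cell $a$, and equals $0$ outside the cells. Relations of lower arity ignore the remaining coordinates. Results at tokens outside the cells are always gated to zero.

**Lemma 2.** W.h.p. the following hold.

1. The order on $[M]$ can be stored. So can any relation defined from stored relations by a fixed first-order formula with at most $r$ variables. The depth depends only on the formula.
2. Applying $h$ successive operations of the form $E\mapsto\neg\exists a_s\,E$ takes $h$ blocks plus constant depth.
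3. Suppose a stored relation $E$ contains a tuple $(t,y,\dots)$ for every $y\in[M]^d$. In constant depth, each token $i$ can obtain a convex combination of a given register over tokens in cells $(t,y,\dots)\in E$ with $\|\lambda_y-x_i\|=O(\sqrt\gamma)$.

*Proof.* (1) Within cells, $a_1<a_2$ is equivalent to $p^2-p^1>3\rho$, with a strict margin. Boolean operations are done by the MLP.

For $\Gamma\subseteq[r]^2$, flag the tokens of $E$ and put
$$s_{ij}=\delta-\sum_{(s,t)\in\Gamma}\kappa(p_i^s,p_j^t).$$
A summand is $O(\rho^2)\ll\delta$ if its two landmarks agree. Otherwise it is at least $c\gamma^{10}\gg\delta$. By (H1), we can store
$$\{a:\ \exists a'\in E\ \text{ with } a_s=a'_t\text{ for all }(s,t)\in\Gamma\}.$$
This covers existential quantification and substitution of variables.

(2) Let $o_i$ be the output of this head with $v\equiv1$, and let $m_i$ indicate membership in a cell. The next flag is $\mathrm{ReLU}(m_i-ko_i)$. The next gated keys are $\mathrm{ReLU}(m_i\phi(p_i^s)-ko_i)$, where $m_i\phi(p_i^s)$ is precomputed. The MLP of the same block produces both.

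(3) Flag $E$ and use $s_{ij}=\gamma-\sum_{s\le d}\kappa(x_i^s,p_j^{s+1})$. Some $\lambda_y$ is within $O(\gamma^{3/2})$ of $x_i$, so a whole flagged cell matches. Every match is within $O(\sqrt\gamma)$. Apply (H3). ∎

### B.3 A random relation

Let $w:\Omega^2\to(0,1]$ be Lipschitz, and put $A_w(y)=\frac1N\sum_jw(y,x_j)$. A token $j$ in a cell *fires* if all three of these tests succeed:

- $20r-1$ fresh features are below $\gamma$;
- another fresh feature is below $p_j^1$;
- another is below $w((p_j^2,\dots,p_j^{d+1}),x_j)$.

Let $E_w$ be the set of cells in which no token fires. Put
$$z_0=N(2\rho)^r\gamma^{20r-1}\simeq\gamma^{-1}.$$

**Lemma 3.** Condition on the scales and landmarks. Up to total variation distance $o(1)$, the events $\{a\in E_w\}$ are independent. For $a=(t,y,\dots)$, the probability is $e^{-z(a)}$, where
$$z(a)=(1+O(\gamma))\,z_0\,\lambda_t\,A_w(\lambda_y).$$
If the tokens know their values of $w$, then $E_w$ can be stored in constant depth. If they know them up to error $\eta$, the same network stores a relation between $E_{w+\eta}$ and $E_{w-\eta}$.

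*Proof.* Tokens choose their cells and fire independently. Let $z(a)$ be the expected number of tokens firing in cell $a$. It has the stated form because $\lambda_t\ge\gamma^5$, addresses in a cell vary by $O(\rho)$, and $w$ is Lipschitz and bounded below.

Token $j$ fires with probability $\pi_j=O(M^rz_0/N)\le N^{-4/5}$. By Le Cam's coupling, the vector of counts is within total variation distance $\sum_j\pi_j^2=o(1)$ of independent Poisson variables with the same means.

To store the relation, use the head of Lemma 2(1) with the firing tokens flagged and $\Gamma$ the identity, and negate. The last claim follows because firing is monotone in $w$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Amplification

**Lemma 4.** Fix an even $h\ge4$, and let $M$ be large. There is $z_*\in[\frac12\ln M,\ln M]$ with the following property. Consider the complete $M$-ary tree of NOR gates of height $h$, whose leaves are independently true with probability $e^{-z}$. If $|z-z_*|\ge(6/z_*)^{h-4}$, then the root equals $\mathbf 1[z<z_*]$ except with probability at most $2Me^{-\sqrt M}$.

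*Proof.* Let $\Phi(z)=-M\ln(1-e^{-z})$, a decreasing function. A gate at height $l$ is true with probability $\exp(-\Phi^l(z))$, where $\Phi^l$ is the $l$-th iterate. Since $\Phi(\frac12\ln M)\ge\sqrt M$ and $\Phi(\ln M)\le2$, the fixed point $z_*$ lies in the stated interval. Also $z_*\le2Me^{-z_*}$.

For $z\le z_*+1$,
$$|\Phi'(z)|=\frac{M}{e^z-1}\ge Me^{-z_*-1}\ge z_*/6.$$
Hence each iteration moves to the other side of $z_*$, and
$$|\Phi(z)-z_*|\ge(z_*/6)\min\{1,|z-z_*|\}.$$
So the iterate at height $h-4$ or $h-3$ is at least $z_*+1$.

By convexity of $p\mapsto-\ln(1-p)$, the next iterate is at most $z_*/e\le\frac12\ln M$. After that, the iterates alternate between being at least $\sqrt M$ and at most $2Me^{-\sqrt M}$. Since $h$ is even, $\Phi^h(z)$ is on the same side of $z_*$ as $z$. ∎

### C.2 Upper bound

First consider one full-attention block. After adding a constant to the values, each coordinate of each head has the form $A_{w_1}(x_i)/A_{w_0}(x_i)$. Here $w_0$ is a constant times the exponential of the score, and $w_1$ is $w_0$ times the shifted value. We may assume that both take values in $(0,\frac12]$. Lemma 1(5) computes them in constant depth.

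Fix an even $h\ge4$. Put $r=d+1+h$ and $\epsilon=(\log N)^{-(h-3)}$, and let $w\in\{w_0,w_1\}$. We allow any error $\eta=O(\epsilon)$ in the computed values of $w$.

Write cells as $(t,y,b_1,\dots,b_h)$. Store the relation of Lemma 3, and apply $\neg\exists b_h,\dots,\neg\exists b_1$. For each $(t,y)$, this evaluates a NOR tree. Its root is increasing in the leaves, because $h$ is even.

Define
$$t_w(x)=\frac{z_*}{z_0A_w(x)}\simeq\gamma .$$
By monotonicity, we may compare the leaves first with $E_{w\pm\eta}$, and then with identically distributed independent leaves. Apply Lemmas 3 and 4, with a union bound over the $M^{d+1}$ trees. Since $z_*=\Theta(\log N)$, there is a constant $C$ such that w.h.p., for all $(t,y)$:

- the root is true if $\lambda_t\le(1-C\epsilon)\,t_w(\lambda_y)$;
- the root is false if $\lambda_t\ge(1+C\epsilon)\,t_w(\lambda_y)$.

Store the relation "$t$ is the least landmark whose root at $y$ is false". Positions are $\gamma^{3/2}$-dense, so this $t$ exists and $\lambda_t=(1+O(\epsilon))\,t_w(\lambda_y)$. Apply Lemma 2(3) to the register $p^1$. Every token $i$ obtains $(1+O(\epsilon))\,t_w(x_i)$.

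Do this for $w_0$ and $w_1$ with the same landmarks, and divide using Lemma 1(6). The factor $z_*/z_0$, which the network never computes, cancels:
$$\frac{t_{w_0}(x_i)}{t_{w_1}(x_i)}=\frac{A_{w_1}(x_i)}{A_{w_0}(x_i)}.$$
Treat all heads and coordinates in parallel, and then apply the block's own Lipschitz MLP. The error is $O(\epsilon)$, and the depth is $h$ plus an absolute constant.

The argument tolerates arbitrary perturbations of size $O(\epsilon)$ in the inputs. They only contribute to $\eta$ and change $t_w(x_i)$ by a factor $1+O(\epsilon)$. The exact intermediate states of $T_{\rm full}$ lie in a fixed box, which we rescale to a unit cube. We can therefore compose $B$ such networks. Taking the largest even $h$ allowed by $L$ proves (a). ∎

### C.3 Lower bound

A *$p$-restriction* leaves each Boolean variable free with probability $p$, and otherwise fixes it uniformly at random. We use the following result.

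**Top-$k$ switching lemma (Ding, 2026).** Take an ordered list of conjunctions of width at most $W$. After a $p$-restriction, the first $k$ satisfied conjunctions can be identified by a decision tree of depth less than $s$, except with probability at most $2^k\bigl(16pW/(1-p)\bigr)^s$.

Fix the encodings. Set $s=\lceil\log_2(2^kHLN^2)\rceil$, $W=Hs$ and $p=1/(100W)$.

Suppose every token's state is computed by a decision tree of depth at most $W$, as it is initially. For a head and a query $i$, list all consistent pairs formed by a leaf of the tree of $i$ and a leaf of the tree of some $j$. Each pair is a conjunction of width at most $2W$ and determines a score. Order the pairs by decreasing score, breaking ties by $j$.

The first $k$ satisfied pairs determine the state of $i$ and the output of the head. By the lemma, after a $p$-restriction all next states have trees of depth at most $Hs=W$, except with probability $NH2^{k-s}$.

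Repeat this for all $L$ blocks. After a $p^L$-restriction, $Y=T(X)_1-x_1$ has a tree of depth at most $W+1$, except with probability $1/N$.

Fill the free variables with independent bits of mean $\frac12$, or of mean $\frac12+\beta$, where $\beta=1/(10(W+1))$. Coupling the queried bits shows that the two laws of $Y$ are within total variation distance $1/10+1/N$. This remains true after averaging over the encodings.

In the two experiments, the coordinates of $X$ are i.i.d. with means $\frac12$ and $\frac12+p^L\beta$. Their empirical means concentrate on the much smaller scale $N^{-1/2}$. If $\epsilon_N<p^L\beta/4$, the test $Y>\frac12+p^L\beta/2$ would distinguish the experiments with advantage $1/3-o(1)$, a contradiction. Hence $\epsilon_N\ge p^L\beta/4\ge c(\log N)^{-(L+1)}$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 4

### D.1 Running an algorithm

We use Fagin's theorem (1974): every isomorphism-invariant NP property of finite structures is defined by a sentence $\exists R_1\cdots\exists R_l\,\psi$, where the $R_i$ are relations and $\psi$ is first-order.

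**Lemma 5.** Fix finitely many polynomial-time properties of ordered structures. There is $q$ such that, for all sufficiently large fixed $r$, w.h.p. the network can store an initial segment $[n]\subseteq[M]$ with the following properties.

1. We have $n=\Theta((\log N)^{1/q})$, and $n$ is determined by the unordered collection of feature vectors $u_j$.
2. Let $\mathfrak A_y$ be a structure on $[n]$, defined from stored relations and parameters $y$ by fixed first-order formulas. For each of the properties, the set of $y$ for which $\mathfrak A_y$ has it can be stored.

Here $r$ is chosen after the formulas in part 2.

*Proof.* Let $q\ge1$ bound the arities of the quantified relations in Fagin's sentences. By repeating variables, we may assume that all these arities equal $q$. Store $E_w$ for $w\equiv1$. For $(t,e)\in[M]^2$, define the *table*
$$E_{t,e}=\{b\in[M]^q:\ (t,e,b,e,\dots,e)\in E_1\}.$$
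Let $n\le M$ be the largest number such that every subset of $[n]^q$ is the restriction of a table.

This condition on $n$ is first-order. It is equivalent to the statement that, for each table and each $b\in[n]^q$, some table differs from it on $[n]^q$ exactly at $b$. Thus $[n]$ can be stored. Its definition uses only the features and is symmetric in the nodes.

Counting tables gives $2^{n^q}\le M^2$. For a lower bound, choose a landmark $t$ with $z_0\lambda_t\in[1,2]$, which exists because $1/z_0\simeq\gamma$. By Lemma 3, we may treat all entries of the tables $E_{t,e}$, $e\in[M]$, as independent. Each entry takes each truth value with probability at least $1/8$.

If $m^q\le\frac16\log_2M$, a given subset of $[m]^q$ occurs in each table with probability at least $M^{-1/2}$. Some subset is missed with probability at most $M^{1/6}e^{-\sqrt M}$. This proves part 1.

For part 2, restrict the quantifiers of $\psi$ to $[n]$, and replace each $\exists R_i$ by a quantifier over tables $(t_i,e_i)$. The result is first-order, and its number of variables does not depend on $r$. Apply Lemma 2(1). ∎

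### D.2 Reading and writing real numbers

Give each landmark $b$ a fresh *reference value* $v_b$. Write $x_{(a)}$ for the input at landmark $a$.

W.h.p. no $v_b$ is within $\gamma^5$ of $\theta$, of a position, or of a coordinate of some $x_{(a)}$, because $M^2\gamma^5\to0$. Fetching has error $O(\delta)\ll\gamma^5$. So the comparisons of all these numbers with the reference values can be stored exactly.

The landmarks, in order, form a uniform sample of the nodes without replacement. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, w.h.p. the following hold for every $l$ with $(\log N)^{1/(2q)}\le l\le M$:

- the empirical distribution function of $v_1,\dots,v_l$ is within $l^{-1/3}$ of the uniform one;
- every monomial of degree at most $\log l$ has average over $x_{(1)},\dots,x_{(l)}$ within $l^{-1/3}$ of its average over $X$.

Indeed, the failure probabilities are $O((1+\log l)^de^{-2l^{1/3}})$, which is summable. In particular, both statements hold for $l=n$.

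An algorithm that sees the comparisons on $[n]$ can therefore *read* a number $\alpha$ as
$$\hat\alpha=\frac{\#\{b\le n:v_b<\alpha\}}{n},$$
with error at most $n^{-1/3}$. It can *write* a number in $[0,1]$ by naming the $b\le n$ whose reference value has the nearest normalized rank. This has error at most $2n^{-1/3}$. The comparisons among reference values that this requires are stored by testing $v_{b'}-v_b>\rho$, since w.h.p. distinct reference values are $\gamma^5$ apart.

### D.3 Proof of Theorem 1

We treat an arbitrary sequence $F_1,F_2,\dots$ of in-context maps. The theorem is the case $F_m=F$.

By the Stone–Weierstrass theorem, there is a rational polynomial $P_m$, in $x$ and finitely many moments of $\mu$, that is uniformly within $1/m$ of $F_m$. Write self-delimiting codes of $P_1,P_2,\dots$ into a bit sequence $(\beta_j)$, separated by padding that we specify below. Put
$$\theta=\sum_{j\ge1}2\beta_j3^{-j}.$$

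Given $y\in[M]^d$, consider the following algorithm on $[n]$.

1. Read $\theta$ and recover the first $J=\lfloor\frac14\log_3n\rfloor$ bits $\beta_j$. For large $n$ this is correct, because different prefixes give numbers at least $3^{-J}\ge n^{-1/4}$ apart.
2. Let $P_m$, with $m=m(n)$, be the last polynomial whose code is complete in these bits.
3. Read $\lambda_y$ and $x_{(1)},\dots,x_{(n)}$. Evaluate $P_m$ at the estimated point and the estimated sample moments, allowing $n^3$ steps.
4. Clip the result to $[0,1]$ and write it, obtaining an index $b(y)$. If an earlier step failed, return $1$.

The algorithm runs in polynomial time and does not depend on the $F_m$. By Lemma 5, we can store the relation $\{(b,y):b=b(y)\}$. Apply Lemma 2(3) to the fetched value $v_b$. This defines $T_\theta$, and only $\theta$ depends on the $F_m$.

For each $m$, choose $n_m$ so that three conditions hold for all $n\ge n_m$:

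- the evaluation of $P_m$ finishes in time;
- its moments have degree at most $\log n$;
- changing each of its arguments by $n^{-1/4}$ changes its value by at most $1/m$.

The first is possible because a fixed polynomial takes $n\,(\log n)^{O(1)}$ steps to evaluate. Pad the sequence so that the code of $P_m$ is incomplete whenever $n<n_m$. We still have $m(n)\to\infty$.

The estimated moments have error at most $(1+\log n)n^{-1/3}$. For every $y$ that contributes to token $i$, the estimated point is within $n^{-1/3}+O(\sqrt\gamma)$ of $x_i$ in each coordinate. Both errors are $o(n^{-1/4})$. Hence w.h.p.
$$\max_i\bigl|T_\theta(X)_i-F_{m(n)}(\mu_X,x_i)\bigr|\le\frac{2}{m(n)}+2n^{-1/3}+O(\delta).\tag{1}$$
The right side tends to zero by Lemma 5(1). This proves the first statement.

For the second, consider a fixed full-attention transformer. Its keys and values are bounded independently of $N$, so each head is uniformly Lipschitz in its query. Two tokens of the same input therefore satisfy
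$$|T(X)_i-T(X)_j|\le C\,\|(x_i,u_i)-(x_j,u_j)\|.$$
Let half of the inputs be $0$ and the others be $a>0$. W.h.p. two tokens from different halves have features at distance $o(1)$. Convergence to $\sqrt x$ would give $\sqrt a\le Ca$, which fails for small $a$. ∎

### D.4 Proof of Corollary 4

(a) Take $F_m\equiv m\bmod2$. Add padding so that the ratios between successive jump points of $m(n)$ tend to infinity. W.h.p. $n$ lies between two constant multiples of $(\log N)^{1/q}$. So there are sizes $N_m\to\infty$ at which $m(n)=m$ with probability tending to one. Apply (1), regarding $(x_i,u_i)$ as a uniform point of $[0,1]^{d+D}$.

(b) For each $N$, the expected output, clipped to $[0,1]$, is a polynomial in $\mu$. This proves necessity.

Conversely, let continuous functions $F_m:\mathcal P(\Sigma)\to[0,1]$ converge pointwise to $f$. Extend them to in-context maps by Tietze's theorem. With probability tending to one, all moments of $\mu_X$ are within $N^{-1/3}=o(n^{-1/4})$ of those of $\mu$. Thus (1) holds with $\mu$ in place of $\mu_X$, and $F_{m(n)}(\mu)\to f(\mu)$ in probability. ∎

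## Appendix E: Proof of Theorem 3

Take $d=1$ and all inputs $x_i=0$. We use Appendices D.1 and D.2, and one round of message passing, to recover the subgraph induced by the first $\nu=\lfloor\log\log n\rfloor$ landmarks.

**Assigning weights.** For $a\le\nu$, let $b(a)$ be the index that writes $(\nu+1)^{-a}$. By Lemma 5, store $\{(a,b):a\le\nu,\ b=b(a)\}$. Each landmark $i$ queries this relation with $s_{ij}=\delta-\kappa(\lambda_i,p_j^1)$.

By (H1), (H3) and gating, the first $\nu$ landmarks obtain a mark $\chi=1$ and a weight $\omega=v_{b(a)}+O(\delta)$. All other nodes obtain $\chi=\omega=0$.

**Passing messages.** Mean aggregation gives each node the averages $\bar\chi$ and $\bar\omega$ over its neighbours. Take a scale $\tau\simeq1/N$, and compute
$$\zeta=2\sigma(\ln k+\tau)-\sigma(\ln k)-\sigma(\ln k+2\tau).$$
Since $\sigma''(\ln k)<0$, this is positive and $\zeta\simeq N^{-2}$.

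Each node computes $\bar\omega/(\bar\chi+\zeta)$ by Lemma 1(6). Either $\bar\chi=\bar\omega=0$, or $\bar\chi\ge1/N$. So landmark $a$ obtains $g_a+O(N^{-c})$, where $g_a$ is the average of $v_{b(a')}$ over its marked neighbours $a'$. We take an empty average to be $0$.

**Decoding.** Use a second, fresh family of reference values. W.h.p. none of its first $n$ members is within $O(N^{-c})$ of any $g_a$ with $a\le n$, because $n^2N^{-c}\to0$. These comparisons can therefore be stored on $[n]^2$.

Let $S\subseteq[\nu]$ be the set of marked neighbours of landmark $a\le\nu$. An algorithm can now read the average of $(\nu+1)^{-a'}$ over $a'\in S$, with error $O(n^{-1/3})$.

This determines $S$. For distinct nonempty sets $S$ and $S'$, the numbers
$$|S'|\sum_{a'\in S}(\nu+1)^{-a'}\qquad\text{and}\qquad|S|\sum_{a'\in S'}(\nu+1)^{-a'}$$
have different digits in base $\nu+1$. The two averages thus differ by at least $\nu^{-2}(\nu+1)^{-\nu}\gg n^{-1/3}$. The same bound separates every nonempty set from the empty set. The algorithm therefore recovers the induced graph on $[\nu]$ in polynomial time.

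**Evaluating $f$.** Let $\theta$ encode, for $m=1,2,\dots$, the values of $f$ on all graphs on $[m]$, rounded to within $1/m$. The algorithm takes the largest $m\le\nu$ whose list it has read completely. It looks up the graph on the first $m$ landmarks and writes the result. Lemma 2(3) sends this value to all nodes.

Here $m$ is a function of $n$ that tends to infinity. Conditional on the unordered collection of feature vectors, $m$ is fixed and the first $m$ landmarks form a uniformly random $m$-set. Estimability gives the first statement.

**Full attention.** For even $N$, compare two disjoint copies of $K_{N/2}$ with $K_{N/2,N/2}$. We claim that after layer $l$, in both graphs, node $i$ has state $\psi_l(u_i)+o(1)$ in probability, uniformly in $i$. The continuous function $\psi_l$ is the same for both graphs.

This holds initially. Suppose it holds at layer $l$. Every neighbourhood is one of the two halves, up to one node, so every neighbour mean tends to $\mathbb E\,\psi_l(u)$. By the uniform law of large numbers over the compact set of queries, each softmax head tends to the same ratio of integrals in both graphs. The MLP is continuous, so the claim holds at layer $l+1$.

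The outputs thus have the same limiting law on the two graphs. Their triangle densities tend to $1/4$ and $0$, so the network cannot converge to both. ∎
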